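# Transformers as Efficient Compilers: A Short Proof by Lookups

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers process source code well, and it is natural to ask how small a transformer can carry out the front end of a compiler. Zhai, Zhou, Zhang and Du studied this question for the C-like language **Mini-Husky**. Their main theorem covers programs of length $L$, syntax-tree depth less than $D$ and type-inference depth at most $H$. It states that an encoder with $O(1)$ heads and with width and depth $O(\log L+D+H)$ can parse, resolve symbols and check types. Their proof develops a typed programming language and writes a compiler in it. We give a short, self-contained proof that uses only two instructions, a conditional copy and a lookup by key. Each of the three tasks then becomes one or two short loops. The construction needs one head, width $O(\log L)$ and $O(\log L+D+H)$ layers. With integer-valued token encodings, the same proof gives constant width.

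## 1 Introduction

Language models built on transformers [Vaswani et al., 2017] are now routinely used to read and write programs. Zhai et al. [2024] gave this observation a formal counterpart by considering three tasks of a compiler: abstract syntax tree (AST) construction, symbol resolution, and type analysis. They showed that, for shallow programs, the dimensions of a transformer performing these tasks need only grow logarithmically with the program length.

In this paper, we reprove their three upper bounds, in their architecture, without using any of their propositions. Their description of Mini-Husky leaves parts of the disambiguation and typing rules open. We state our reading in Section 4, and treat these rules as parameters of the theorems.

**Technical Challenges and Our Technique.** The original argument is long for three reasons.

- **The data are structured.** It represents algebraic data types and computation graphs inside a transformer. We observe that each token only needs to hold a constant number of integers of size $O(L)$.
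- **The grammar has many forms.** It gives separate code for each syntactic construct. We match brackets first. All remaining productions have bounded length, and one induction handles them together.
- **Scopes and argument lists are large.** It stores whole scopes as vectors and computes argument ranks by averaging. We visit enclosing blocks one at a time, and pair arguments with parameters by pointer doubling.

**Contributions.**

- **A minimal proof vehicle.** One lemma, based on two formulas, contains all the reasoning about neural networks.
- **Short proofs for the three tasks.** They cover shadowing, field access and argument lists of any length.
- **Smaller transformers.** The width does not depend on $D$ or $H$, and attention never has to average.

## 2 Related Work

**Expressive Power of Transformers.** The closest work is Zhai et al. [2024], and we know of no other proof of their theorems. We keep their plan of parsing bottom-up, storing nodes at tokens, retrieving signatures by attention, and inferring types in rounds. Yao et al. [2021] recognize bounded-depth Dyck languages by matching brackets from the inside out, which is our first step. Nandakumar et al. [2026] treat bounded-depth grammars, with a size that depends on the number of tree shapes. Jerad et al. [2026] recognize context-free languages using looping and padding.

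**DSLs for Transformers.** Programming a transformer through a small language goes back to RASP [Weiss et al., 2021]. Our instructions resemble those of B-RASP [Yang et al., 2024] and its extension with positions [Strobl et al., 2025]. Their implementation uses known devices: quadratic attention scores [Barceló et al., 2024], positional tie-breaking, and ReLU conditionals, all surveyed by Yang et al. [2026]. Exact-match retrieval also underlies the machine simulations of Li et al. [2026] and Brösamle [2026]. We claim no novelty for these devices.

**Parallel Algorithms.** Parsing with bounded context is due to Floyd [1964], and Barenghi et al. [2015] exploit such locality for parallelism. Our precedence convention uses binding powers in the manner of Pratt [1973]. Pointer doubling is classical [Wyllie, 1979] and was used in transformers by Sanford et al. [2024].

## 3 Preliminaries

We use the architecture of Zhai et al., restricted to one head. The positions are $1,\dots,L$, where $L\ge2$, and position $p$ carries a vector $X_p\in\mathbb R^d$.

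**Attention.** Let $Q_p,K_p,V_p\in\mathbb R^d$ be linear functions of $X_p$, and let $\lambda\in\mathbb R^2$. At position $p$, hard attention returns the average of $V_q$ over the positions $q$ that maximize
$$Q_p^\top K_q+\lambda_1(q-p)+\lambda_2 1_{q>p}.$$
We take the output projection to be the identity.

**Feed-Forward Layer.** This applies $x\mapsto W_2\,\sigma(W_1x+b_1)+b_2$ at every position, where $\sigma$ is the ReLU and there are $2d$ hidden units.

**Encoder-Only Transformer.** A layer adds the output of attention to $X$, and then adds the output of a feed-forward layer. Either part can be switched off by setting its weights to zero. There is no layer normalization.

**Encodings.** As in the original paper, identifiers and literals are interned, and each token is given its position. A token therefore consists of a *kind* from a fixed finite set, a *name*, and a position. All three are *words*, meaning integers in $\{0,\dots,M\}$, where $L<M=O(L)$. The word $\bot=0$ is reserved for "none".

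Let $\phi(x)\in\mathbb Z^w$ be either the binary digit vector of $x$, so that $w=O(\log L)$, or $x$ itself, so that $w=1$. We encode a word by
$$e(x)=\big(\phi(x),\ \|\phi(x)\|^2\big).$$
In both cases $e(\bot)=0$, all coordinates lie in $[0,M^2]$, and $x$ is a linear function of $e(x)$. The input and the output at each position are tuples of $O(1)$ words, encoded in this way and padded with zeros.

## 4 Programming Language Processing in Mini-Husky

This section fixes the three functions to be computed. Where the prose and the listings of Zhai et al. differ, we follow the prose.

**Abstract Syntax Tree Construction.** Brackets must be balanced. A matched pair forms a node called a *group*. The contents of each group, and the top level of the file, are initially lists of *items*. An item is either a node (a literal, identifier or group) or an unused token. A *reduction* replaces consecutive items of one list by a new node, using one of the productions below. Here $X,Y$ are nodes and $G$ is a group; these become the *operands* of the new node.

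| Node | Items | Anchor |
|---|---|---|
| prefix, `let` | op $X$, `let` $X$ | the token |
| binary, `else` | $X$ op $Y$, $X$ `else` $Y$ | the token |
| suffix | $X$ op | the token |
| separated item | $X$ sep, or sep alone | the token |
| call | $X\ G$ | the left bracket of $G$ |
| `if` | `if` $X\ G$ | the token |
| definition | keyword $X\ Y$ | the token |

The grammar is ambiguous, so a reduction is *available* only if a *guard* allows it. The guard may be any fixed function of the kinds of the items and the kinds of the input tokens within a fixed distance of their endpoints. The kind of a node records its production and its operator or bracket. Appendix B gives a concrete guard with the usual precedence rules.

A sequence has a *valid AST* if all orders of reduction end in the same forest, with no unused token. The nodes remaining in a list are the children of its group, or roots if the list is the top level. With their separators removed, they are called the *entries* of the list.

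The output stores each node with its kind, name, parent and operands. Literals and identifiers are stored at their tokens, groups at their right brackets, and other nodes at their anchors. A group also records its left bracket, and a `let` its pattern and initializer.

**Symbol Resolution.** A *block* is a curly group or the whole file. There are three forms of declaration.

- An entry `let x` of a block, with optional `mut`, `: T` and `= e`, is visible in that block after its last token.
- An entry of a block that defines a function, struct or enum is visible throughout that block.
- The parameters in `fn f(x: T, …) -> T {…}`, where the return type is optional, are visible throughout the body.

An identifier being declared resolves to its own declaration. Any other identifier is resolved in the innermost enclosing block that has a visible declaration of its name. Within that block we take the latest visible `let` of the name, or failing that its leftmost other declaration.

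If no declaration is visible, we report an error. It is `NotYetDeclared` if some enclosing block has a `let` of that name, and it cites the leftmost one in the innermost such block. Otherwise it is `NotResolved`.

**Type Analysis.** A type is an identifier, possibly under `Option` or `Vec`, so it is a pair of words. Each node $v$ has a *cell* $\tau(v)$, which holds a type or is unknown. All occurrences of a variable share the cell of the declaring identifier.

Initially, annotated variables and parameters hold their annotations, function calls hold the return type (unit by default), and struct literals hold the struct type. Write $\operatorname{field}(A,x)$ for the type in the leftmost declaration of field $x$ of struct $A$. The program imposes the following equations, each *owned* by the node on its left side.

| Construct | Equation |
|---|---|
| $i$-th argument $e$, where the $i$-th parameter has type $T$ | $\tau(e)=T$ |
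| initializer $e$ of `let x` | $\tau(e)=\tau(x)$ |
| last or returned expression $e$ of a function with return type $T$ | $\tau(e)=T$ |
| `x: e` in a literal of struct $A$ | $\tau(e)=\operatorname{field}(A,x)$ |
| field access | $\tau(e.x)=\operatorname{field}(\tau(e),x)$ |

For literals, operators, groups and conditionals we allow any fixed table of *local* rules. Such rules give a node an initial type and $O(1)$ further equations, according to the kinds of nearby nodes. Each right side is a fixed type or the cell of a nearby node. "Nearby" means reachable in a bounded number of moves to a parent, an operand, or the first or last child of a group. The table may also leave a literal unknown and list its admissible types.

In one *round* of inference, every equation with an unknown cell on one side and a known type on the other offers that type to the cell. A cell accepts the offer of the leftmost owner, using that owner's first such equation. Thus a round applies each rule once, like one iteration of the loop in Appendix H of Zhai et al. Their example `let x: i32 = 1; let y = x; let z = y;` takes two rounds, as it does in their paper.

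When no cell changes any more, each node reports its first type error, if any. An error is an equation with two known and different sides, a missing field, or an inadmissible type for a literal.

## 5 Expressive Power of Transformers as Efficient Compilers

Throughout, constants depend only on the fixed rules of the language. Recall that we may take either $w=O(\log L)$ or $w=1$.

### 5.1 Abstract Syntax Tree Construction

**Definition 1** (Bounded AST depth). $\operatorname{MiniHusky}_D$ consists of the token sequences with a valid AST of depth less than $D$.

**Theorem 1.** *For all $L$ and $D$, some one-head encoder with model dimension $O(w)$ and $O(D)$ layers computes the AST of every length-$L$ sequence in $\operatorname{MiniHusky}_D$.*

*Proof Sketch.* We match brackets in $D$ rounds, and then perform all available reductions in parallel, $D$ times. A guard's answer never changes, so a node is built as soon as its operands exist. The full proof is in Appendix C.

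### 5.2 Symbol Resolution

**Theorem 2.** *For all $L$ and $D$, some one-head encoder with model dimension $O(w)$ and $O(D)$ layers computes the symbol resolution of every length-$L$ sequence in $\operatorname{MiniHusky}_D$.*

*Proof Sketch.* Declarations are keyed by the pair (name, block). Each identifier tries its enclosing blocks from the inside out. The full proof is in Appendix D.

### 5.3 Type Analysis

**Definition 2** (Bounded inference depth). $\operatorname{MiniHuskyAnnotated}_{D,H}$ consists of the sequences in $\operatorname{MiniHusky}_D$ for which no cell changes after round $H$.

**Theorem 3.** *For all $L$, $D$ and $H$, some one-head encoder with model dimension $O(w)$ and $O(\log L+D+H)$ layers computes the type errors of every length-$L$ sequence in $\operatorname{MiniHuskyAnnotated}_{D,H}$.*

The full proof is in Appendix E. With the binary encoding, Theorems 1–3 imply the theorems with the same numbers in Zhai et al.

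### 5.4 Proof Vehicle: Lookup Programs

**Definition 3** (Lookup program). Each position has $O(1)$ registers holding words. Initially they contain the token, some constants including $1$, and otherwise $\bot$. A program is a sequence of instructions, each executed at all positions $p$ simultaneously. There are two instructions.

- **Copy:** if $x\le y$ then $z:=u$, where all four are registers at $p$.
- **Lookup:** $z:=u[q]$, where the *key* $b[q]$ equals the *query* $a[p]$. Here $a$ and $b$ are tuples of registers. The instruction selects the **first** match (the least $q$), the match **before** (the greatest $q\le p$), or the match **after** (the least $q>p$). It returns $\bot$ if there is no such $q$ or if $a[p]$ contains $\bot$.

**Lemma 1.** *A lookup program with $T\ge1$ instructions is computed by a one-head encoder with model dimension $O(w)$ and $O(T)$ layers. All weights and activations are integers of magnitude $L^{O(1)}$.*

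The proof is in Appendix A. Given the lemma, each theorem only requires a lookup program of the stated length. Loops are unrolled and reuse their registers.

## 6 Comparison with the Original Proof

| Step | Zhai et al. | This paper |
|---|---|---|
| Proof vehicle | algebraic types, computation graphs, and a library of representable functions | two instructions and one lemma |
| Parsing | five specialized stages per round | bracket matching, then one generic step |
| Scopes | scope vectors and a prefix test inside attention | one pointer moved outward |
| Arguments | ranks obtained by averaging | pointer doubling |

Lemma 1 does not depend on our reading of the language. In particular, the four parsing stages that Zhai et al. print consist of nearest-neighbor searches, index comparisons and finite case distinctions. Each is therefore a lookup program of constant length.

With $w=1$, each layer has constant size. Theorem 3 then uses $O(\log L+D+H)$ parameters in total, each with $O(\log L)$ bits. Bounding both width and depth by $O(\log L+D+H)$ gives, by itself, only the cube of this count. The lower bound of Zhai et al. for recurrent networks is a separate result, which we do not revisit.

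## 7 Conclusion

Lookup by key and conditional copying suffice to parse Mini-Husky, resolve its symbols and check its types. The three terms in the depth bound have separate sources: $D$ pays for nesting, $H$ for inference, and $\log L$ for pairing arguments with parameters.

## References

- P. Barceló, A. Kozachinskiy, A. W. Lin, and V. Podolskii. Logical languages accepted by transformer encoders with hard attention. *ICLR*, 2024.
- A. Barenghi, S. Crespi Reghizzi, D. Mandrioli, F. Panella, and M. Pradella. Parallel parsing made practical. *Science of Computer Programming*, 2015.
- M. Brösamle. Latest exact match attention. arXiv:2609.25802, 2026.
- R. W. Floyd. Bounded context syntactic analysis. *Communications of the ACM*, 1964.
- S. Jerad, A. Svete, S. Hao, R. Cotterell, and W. Merrill. Context-free recognition with transformers. arXiv:2601.01754, 2026.
- Y. Li, A. Svete, A. Sabharwal, and W. Merrill. Efficiently representing algorithms with chain-of-thought transformers. arXiv:2606.19697, 2026.
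- V. Nandakumar, Q. Qu, P. Thebe, S. Khachariya, and T. Liu. An expressivity analysis of hierarchical modelling in deep transformers via bounded-depth grammars. arXiv:2606.17522, 2026.
- M. H. A. Newman. On theories with a combinatorial definition of "equivalence". *Annals of Mathematics*, 1942.
- V. R. Pratt. Top down operator precedence. *POPL*, 1973.
- C. Sanford, D. Hsu, and M. Telgarsky. Transformers, parallel computation, and logarithmic depth. *ICML*, 2024.
- L. Strobl, D. Angluin, D. Chiang, J. Rawski, and A. Sabharwal. Transformers as transducers. *TACL*, 2025.
- A. Vaswani et al. Attention is all you need. *NeurIPS*, 2017.
- G. Weiss, Y. Goldberg, and E. Yahav. Thinking like transformers. *ICML*, 2021.
- J. C. Wyllie. *The Complexity of Parallel Computations*. PhD thesis, Cornell University, 1979.
- A. Yang, D. Chiang, and D. Angluin. Masked hard-attention transformers recognize exactly the star-free languages. *NeurIPS*, 2024.
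- A. Yang et al. The transformer cookbook. *TMLR*, 2026. arXiv:2510.00368.
- S. Yao, B. Peng, C. Papadimitriou, and K. Narasimhan. Self-attention networks can process bounded hierarchical languages. *ACL*, 2021.
- X. Zhai, R. Zhou, L. Zhang, and S. S. Du. Transformers are efficient compilers, provably. arXiv:2410.14706, 2024.

## A Lookup Programs

*Proof of Lemma 1.* A register holding $x$ occupies $w+1$ coordinates holding $e(x)$. The bias of the first feed-forward layer loads the constants.

**Copy.** Put
$$g=M^2\big(2(y-x)+1\big),\qquad \delta=e(u)-e(z).$$
Both are affine functions of $X_p$, and $|\delta_i|\le M^2$. We have $g\ge M^2$ if $x\le y$, and $g\le -M^2$ otherwise. Hence
$$\sigma(g+\delta_i)-\sigma(g)=\begin{cases}\delta_i&\text{if }x\le y,\\0&\text{otherwise.}\end{cases}$$
One feed-forward layer adds this quantity to coordinate $i$ of $z$, for every $i$. A constant number of copies can in turn test equality, combine tests by Boolean operations, or evaluate a fixed finite table.

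**Lookup.** Choose $Q$ and $K$ so that
$$\begin{aligned}Q_p^\top K_q&=L\sum_i\Big(2\phi(a_i[p])^\top\phi(b_i[q])-\|\phi(b_i[q])\|^2\Big)\\&=c_p-L\sum_i\big\|\phi(a_i[p])-\phi(b_i[q])\big\|^2,\end{aligned}$$
where $c_p$ does not depend on $q$. This is possible because the squared norms are stored and a register holds the constant $1$. Choose $\lambda$ according to the mode:

| Mode | $\lambda$ | Positional term | Order of preference |
|---|---|---|---|
| first | $(-1,0)$ | $p-q$ | $1,\dots,L$ |
| before | $(1,-L)$ | $-((p-q)\bmod L)$ | $p,\dots,1,L,\dots,p+1$ |
| after | $(-1,L)$ | $(p-q)\bmod L$ | $p+1,\dots,L,1,\dots,p$ |

As $q$ varies, the positional term runs through $L$ consecutive integers, while $Q_p^\top K_q$ changes by multiples of $L$. So the maximizer $q$ is unique. If any position matches, the maximizer is the most preferred match.

The head adds the encodings of $u[q]$, $b[q]$ and $q$ to scratch registers that hold $e(\bot)=0$. Copies then check that $b[q]=a[p]$, that $a[p]$ contains no $\bot$, and that $q$ lies on the required side of $p$. They set $z$ accordingly and reset the scratch registers.

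**Output.** Since $t=\sigma(t)-\sigma(-t)$, a feed-forward layer with $2d$ hidden units can add any linear function of $X_p$. The last layer uses this to move the output into place and erase everything else. All numbers above are integers of magnitude $L^{O(1)}$. ∎

Each of the following operations takes $O(1)$ instructions, and we use them freely.

- **Following a pointer.** To read $u[x]$, use the position as the key and $x$ as the query. Following $\bot$ returns $\bot$.
- **Inverting a pointer.** To find a position whose register $b$ points to $p$, use $b$ as the key and $p$ as the query.
- **Restricting a lookup.** To search only positions satisfying a condition, append its indicator to the key and $1$ to the query.
- **Finding neighbors.** An *after* lookup with a constant key gives $p+1$. Inverting that pointer gives $p-1$.

## B Mini-Husky Details

The theorems hold for every guard. This appendix supplies a standard one and is not used in their proofs. As in Zhai et al., the tokenizer distinguishes prefix, binary and suffix operators. We treat `return`, `assert` and `mut` as prefix operators.

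Call the identifier after `fn`, `struct` or `enum` a *defined name*. Assign increasing strengths in this order:

1. separators;
2. `let`, `return`, `assert` and defined names;
3. assignments, then `:`, then `{`, then `if`;
4. the remaining operators, by precedence;
5. `(`, `[` and the field operator;
6. `else`.

The token *preceding* a node pulls on it with its own strength if it is a prefix or binary operator, `let`, `if`, `else` or a defined name. It pulls with infinite strength if it is a definition keyword, any other identifier, a literal, a suffix operator, `)` or `]`.

The token *following* a node pulls with its own strength if it is a binary or suffix operator, a separator, `else`, or a left bracket not preceded by `}`. In all other cases there is no pull.

A node *leans right* if the following token pulls harder than the preceding one, or if both are `else`. Otherwise it *leans left*. The guard requires that **every operand lean toward the anchor**, with the group of a call counted as lying after the anchor. It also imposes these shapes:

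- No operand is a separated item.
- A lone separator follows a separator, a left bracket or the start of the file.
- An `if` ends with a curly group, and the first operand of a definition is an identifier.
- An `else` joins an `if` node to a curly group, an `if` node or an `else` node.

**Proposition 1.** *For this guard, all orders of reduction give the same result.*

*Proof.* An anchor determines its reduction, because the shape conditions make the two separator productions exclusive. An operand $X$ also determines the anchor. If $X$ leans right, the anchor is the first token after it. If $X$ leans left, consider the preceding item $Z$. If $Z$ is a token, it is the anchor. Otherwise $Z$ is an operand too, and the anchor is the token after or before $Z$ according as $Z$ leans right or left.

Distinct available reductions are therefore disjoint, so they commute. Reduction terminates, since each step uses up an anchor. A terminating, locally confluent rewriting system has unique normal forms [Newman, 1942]. ∎

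## C Transformer AST Proof

*Proof of Theorem 1.* We give a lookup program of length $O(D)$.

**Brackets.** We compute the partner of each bracket. We also compute $\operatorname{out}(p)$, the innermost group whose brackets strictly enclose $p$. Repeat the following $D$ times.

1. Each position $p$ finds the first unmatched bracket $q$ after it.
2. If $p$ is an unmatched left bracket and $q$ is a right bracket, they become partners. Position $q$ learns this by inverting the pointer.
3. If $\operatorname{out}(p)$ is unset and $q$ is a right bracket just matched to a position other than $p$, set $\operatorname{out}(p):=q$.

Each round matches exactly the innermost unmatched pairs. The test in step 3 holds exactly when such a pair strictly encloses $p$, and the first pair to do so is the innermost one. Nested pairs are nested AST nodes, so $D$ rounds suffice. Positions with no enclosing pair receive $\operatorname{out}(p)=L+1$, which stands for the file.

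**Reductions.** Each item stores its kind, its first and last positions, and a flag saying that it is *free*, meaning not yet consumed. Its right neighbor is the free item that starts just after its last position. One lookup finds this neighbor. The search never leaves the list, because no item starts at a right bracket.

Two distinct available reductions cannot share an item. Otherwise, performing one or the other first would lead to different final forests, contrary to validity. Performing a reduction also leaves every disjoint one available, because a guard reads only its own items and the original tokens. So we may perform all available reductions at once.

Such a round takes $O(1)$ instructions. Each free item reads its next two neighbors and the tokens needed by the guard. A finite table tells it whether an available reduction begins there. If so, it writes down the anchor and the items involved. These positions find the record by inverting pointers. The operands set their parent and cease to be free, and the anchor stores the new free node.

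Let the height of a node be the number of nodes on a longest downward path from it. We claim that every AST node of height at most $h$ exists after round $h$. Literals, identifiers and groups exist from the start. Let $v$ be any other node, of height $h$. By induction, its operands exist after round $h-1$. If $v$ has not yet been built, its items are still free, since the unique final forest assigns them to $v$. Its guard has the same value at all times, so round $h$ builds $v$. This proves the claim.

After $D$ rounds all nodes exist. Each remaining free node $p$ takes $\operatorname{out}(p)$ as its parent, or $\bot$ at the top level. A `let` reads its pattern and initializer from its operand. Lemma 1 completes the proof. ∎

We can now move to a nearby node in $O(1)$ instructions. Parents and operands are stored. The first child, last child and previous sibling in a group are found using the key (parent, first position) or (parent, last position).

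## D Transformer Symbol Resolution Proof

*Proof of Theorem 2.* Run the program of Appendix C. The declaration forms have bounded depth, so $O(1)$ pointer moves identify each declaration, its declaring identifier and its block. Declaring identifiers are resolved at once.

Each declaration takes (name, block) as its key. For a `let`, the position just after its last token, if there is one, keeps an additional copy of the key and a pointer to the declaration. No position needs two such copies, since distinct entries end at distinct positions.

Every other identifier $p$, with name $x$, sets $B:=\operatorname{out}(p)$ and repeats the following $D+1$ times.

1. If unresolved, look up $(x,B)$ **before** $p$ among the additional copies.
2. If still unresolved, look up the **first** $(x,B)$ among definitions and parameters.
3. If no `let` has been remembered yet, look up the **first** $(x,B)$ among `let` declarations and remember it.
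4. Set $B:=\operatorname{out}(B)$, with $\operatorname{out}(L+1)=\bot$.

The pointer $B$ visits all enclosing groups and then the file. Lookups fail at groups that are not blocks. A `let` ending at $r$ has its copy at $r+1$, so step 1 sees it exactly when $r<p$. Step 1 therefore returns the latest visible `let` of $x$ in $B$, and step 2 returns the leftmost other declaration. The first success is the required resolution.

If there is no success, the `let` remembered in step 3 gives `NotYetDeclared`, and its absence gives `NotResolved`. The program has length $O(D)$, and Lemma 1 applies. ∎

## E Transformer Type Checking Proof

*Proof of Theorem 3.* Run the program of Appendix D. We first make each node store its initial type and its $O(1)$ equations.

A written type has bounded depth, so it is read in $O(1)$ instructions. A variable occurrence finds its cell through its resolution, and a call finds its callee's signature in the same way. Each `return` finds the enclosing function by following at most $D$ parent pointers. Each field declaration takes (struct type, field name) as its key, so one lookup evaluates $\operatorname{field}(A,x)$. Apart from the argument equations, everything else involves only nearby nodes.

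**Arguments.** Regard arguments and parameters as children of their groups, with separators attached. For every child $v$ of a group, let $J(v)$ be its previous sibling. For the first argument $v$ of each function call, let $m(v)$ be the callee's first parameter. All other values, and those that do not exist, are $\bot$. Repeat the following $\lceil\log_2L\rceil$ times.

1. Each argument $v$ with $m(v)=\bot$ sets $m(v)$ to the node $u$ with $J(u)=m(J(v))$, if there is one.
2. Set $J(v):=J(J(v))$.

After $k$ rounds, the following invariant holds:

- $J(v)$ is the sibling $2^k$ places to the left of $v$, or $\bot$ if there is none.
- For the $i$-th argument $v$ of a call, $m(v)$ is the $i$-th parameter if $i\le2^k$ and that parameter exists. Otherwise $m(v)=\bot$.

Step 2 preserves the first statement. For the second, suppose $2^k<i\le2^{k+1}$. Then $m(J(v))$ is parameter number $i-2^k$, if it exists, and the only node that $J$ can send there is parameter number $i$. For every other $i$ the query is $\bot$ and nothing changes. At the end, every argument knows its parameter and hence its equation.

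**Inference.** Repeat the following $H$ times.

1. Each node evaluates both sides of its equations, by following pointers and looking up fields.
2. For each equation with an unknown cell on one side and a known type on the other, it stores the offer (cell, type).
3. Each unknown cell looks up the **first** offer addressed to it in each of the $O(1)$ equation slots. It accepts the one with the leftmost owner, breaking ties by slot.

This is exactly one round of inference, and it takes $O(1)$ instructions.

**Errors.** Each node evaluates its equations once more, checks its type if it is a literal, and outputs its first error or $\bot$.

The whole program has $O(\log L+D+H)$ instructions and uses $O(1)$ registers. Lemma 1 completes the proof. ∎
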